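# Erasing Tree Translations of Bounded Overlap and Satisfiability of Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two problems on ordered trees are studied: deciding whether one tree is obtained from another by erasing some labels and renaming the rest, either injectively (isomorphism) or arbitrarily (homomorphism). The parameter is the width $k$, the largest number of labels whose ranges overlap in preorder. On strings, the two problems are proved equivalent to satisfiability of pathwidth $k$ and $k\log k$, respectively, up to a factor $1+o(1)$ and an additive logarithmic term in the parameter. On caterpillar trees both pathwidths double. These equivalences are unconditional. Under the primal pathwidth SETH, they show that the exponents in $2^k$ and $k^k$ for strings, and in $4^k$ and $k^{2k}$ for caterpillars, are optimal. For arbitrary trees the constant in the exponent then lies between 2 and the matrix multiplication exponent.

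## 1 Introduction

A simple way to extract data from a marked-up document is to discard some tags and rename the others. Sakamoto, Arimura and Arikawa [14] asked how hard it is to find such a translation from one input tree and one output tree. This is the *erasing homomorphism problem* (EHP). When the renaming must be injective, it is the *erasing isomorphism problem* (EIP).

They proved that EHP is NP-complete and that EIP is in P for 3-interval free strings, where at most two labels overlap at any place. They left open whether EIP is in P, and whether there is a gap between the two problems.

NP-completeness does not separate them. The string $1\cdots n\,\pi(1)\cdots\pi(n)$ has an erasing isomorphism onto $1\cdots m\,\sigma(1)\cdots\sigma(m)$ exactly when the permutation $\pi$ contains the pattern $\sigma$. So the NP-completeness of EIP is implicit in [2]; see also [3].

We study how far the tractable case extends when $k$ labels may overlap, and we find the gap there. Let $\alpha\le 1$ be the infimum of the numbers $\delta$ such that satisfiability of a CNF, given with a path decomposition of width $w$, is decidable in time $2^{\delta w}$ times a polynomial. We prove that the best running times are as follows, up to polynomial factors and an arbitrarily small change of the constant in the exponent.

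| | strings | caterpillars | all trees |
|---|---|---|---|
| EIP | $2^{\alpha k}$ | $2^{2\alpha k}$ | $2^{\tau k}$ |
| EHP | $k^{\alpha k}$ | $k^{2\alpha k}$ | $k^{\tau k}$ |

Here $\tau$ is a single constant with $2\alpha\le\tau\le\omega$, and $\omega$ is the matrix multiplication exponent. A recent preprint gives $\omega\le 9/4$ [11].

The table uses no hypothesis. The *primal pathwidth SETH* of Lampis [7] states that $\alpha=1$, and it turns the table into numerical lower bounds. We do not use the Exponential Time Hypothesis or its usual strong form, whose refutation was announced in October 2026 (see [1, 10]). To our knowledge that work does not give $\alpha<1$. Such a bound would yield a $2^{(1-\varepsilon)v}$ algorithm for CNFs with $v$ variables and polynomially many clauses of unbounded length.

The closest earlier work is on patterns with variables. On strings, our width is within one of the scope coincidence degree of Reidenbach and Schmid [12], for which matching takes time $n^{O(k)}$; see the survey [9]. There a variable may be replaced by a word of any length. Injective and length-bounded variants are classified under other parameters in [4]. For trees, EIP of width 0 is ordered tree inclusion without labels, which is in P [6]. We know of no earlier tight bound in terms of overlap for EIP or EHP.

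Exact equivalence with bounded-width satisfiability was developed for graph problems by Iwata and Yoshida [5] and by Lampis [7]. Packing several Boolean variables into one gadget is a technique of [8].

Section 2 defines the problems and a class of programs with a stack, and shows that one turn of the stack is worth exactly a doubling of memory. Section 3 gives the algorithms and reduces both problems to programs. Section 4 gives the converse reductions and derives the table. Logarithms are to base 2.

## 2 Translation and Satisfiability Models

### 2.1 Erasing homomorphisms

Trees are rooted, ordered and labeled. A *string* is a tree of depth 1. A *caterpillar* is a tree in which every node has at most one child that is not a leaf.

We identify a tree with its bracket word. A root labeled $a$ with subtrees $T_1,\dots,T_s$ is written $\langle_a T_1\cdots T_s\rangle_a$, and a leaf $\langle_a\rangle_a$ is written $a$.

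Let $h$ map each label of $T$ to a label or to the null symbol $\lambda$. It acts on bracket words by renaming brackets and removing those whose label goes to $\lambda$. Thus the children of an erased node take its place. Labels and nodes that are not erased are *kept*.

**Definition 2.1** Given a target $T$ and a pattern $P$, EHP asks whether $h(T)=P$ for some $h$. EIP asks for such an $h$ that is injective on the kept labels. The size of the instance is $n=|T|+|P|$.

As printed, Definition 2.2 of [14] requires only that the renaming be a function. We take the injective reading, which is the one used in their algorithm.

**Definition 2.2** Number the nodes of a tree in preorder. A label is *active at* $i$ if it occurs both at a node $\le i$ and at a node $>i$. The *width* of the tree is the largest number of labels active at one $i$. The width of an instance is the larger of the widths of $T$ and $P$.

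A string has width at most $k$ when no $k+1$ of its intervals overlap, that is, when it is $(k+1)$-interval free. The tractable case of [14] is width 2.

### 2.2 Straight-line programs

**Definition 2.3** A *$w$-bit program* has $w$ Boolean cells, with arbitrary initial contents, and a stack. It is a list of instructions of four kinds.

- *Guess* $x$: overwrite cell $x$ with an arbitrary bit.
- *Test* $C$: check a nonempty clause $C$ over the cells.
- *Push* $x$: put a copy of $x$ on the stack.
- *Pop* $x$: move the top of the stack into $x$.

Pushes and pops must be balanced like brackets. The program is *satisfiable* if some execution passes all tests. It is *flat* if it has no pushes or pops, and *one-turn* if all pushes precede all pops. Its size is $w$ plus its length.

The usual splitting of long clauses needs two more cells, used alternately. We may therefore assume, when convenient, that clauses have at most three literals.

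A flat program is the same thing as a CNF with a path decomposition of its primal graph. Every guess introduces a new variable, and the variables currently in the cells form a bag. Conversely, given bags of size at most $w$, guess each variable into a free cell when it is introduced, and test each clause in a bag containing its variables.

The *exponent* of a class of programs is the infimum of the $\delta$ for which its satisfiability is decidable in time $2^{\delta w}$ times a polynomial in the size. Flat programs thus have exponent $\alpha$. Maintaining the set of reachable memory contents shows that $\alpha\le1$. Let $\tau$ be the exponent of all programs.

The next lemma adapts the correspondence between linear languages and two-tape automata [13].

**Lemma 2.1** *There are polynomial time reductions from flat $w$-bit programs to one-turn $(\lceil w/2\rceil+1)$-bit programs, and from one-turn $w$-bit programs to flat $2w$-bit programs. Hence one-turn programs have exponent $2\alpha$.*

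Proof: In an execution of a flat program, consecutive memory contents agree except at a guessed cell, and the first and last contents are unrestricted. So the reverse of an execution is an execution of the reversed list.

For the first reduction, divide the cells into halves $X$ and $Y$, and write each clause as $C_X\vee C_Y$. Let $z$ be a new cell. Go through the list forwards, performing the guesses in $X$ and replacing each test by

$$\text{guess } z;\quad \text{test } C_X\vee z;\quad \text{push } z.$$

Then guess all cells again and use them to hold $Y$. Go through the list backwards, performing the guesses in $Y$ and replacing each test by

$$\text{pop } z;\quad \text{test } C_Y\vee\neg z.$$

The two phases choose histories for $X$ and $Y$ independently. A suitable $z$ exists for a test exactly when $C_X\vee C_Y$ holds at that point of the histories.

For the second reduction, regard pop $x$ as a guess of $x$ followed by a comparison of $x$ with the popped bit. Cut the list as $UV$ between the last push and the first pop. Run $U$ forwards on one set of cells and $V$ backwards on another. Interleave them so that each push is reached together with its matching comparison, and replace this pair by an equality test of the two cells concerned. Finally, test that the two sets of cells agree. A passing execution consists precisely of passing executions of $U$ and $V$ that agree on the stack and the memory at the cut. □

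## 3 Deciding Translations of Small Width

Let $a_1,a_2,\dots$ and $b_1,b_2,\dots$ be the labels of $T$ and $P$ in preorder. Let $A_i$ and $B_j$ be their sets of active labels. Let $e(i)$ be the last node of the subtree of $i$ in $T$, and define $e'(j)$ likewise in $P$.

**Definition 3.1** A *state at time* $i$ is a pair $(j,g)$ with $0\le j\le|P|$ and $g:A_i\to B_j\cup\{\lambda\}$. *Step* $i$ leads from a state $(j,g)$ at time $i-1$ to a state $(j',g')$ at time $i$ as follows.

1. If $a_i\in A_{i-1}$, let $c=g(a_i)$. Otherwise $i$ is the first occurrence of $a_i$, and $c$ is chosen freely.
2. Either $c=\lambda$ and $j'=j$ (an erasing step), or $c=b_{j+1}$ and $j'=j+1$ (a keeping step).
3. The map $g'$ is the restriction of $g\cup\{a_i\mapsto c\}$ to $A_i$.

For EIP there are two more requirements. In every state, $g$ maps its kept labels bijectively onto $B_j$ and preserves the order of first occurrences. A keeping step at the first occurrence of $a_i$ is allowed only if $j+1$ is the first occurrence of $b_{j+1}$.

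A *run* is a sequence of states $(j_i,g_i)$, $0\le i\le|T|$, joined by steps, with $j_0=0$ and $j_{|T|}=|P|$. It is *proper* if

$$j_{e(i)}=e'(j_i)\quad\text{for every keeping step } i. \tag{1}$$

**Lemma 3.1** *An instance of either problem has a solution iff it has a proper run.*

Proof: Given a solution $h$, let $j_i$ count the kept nodes among $1,\dots,i$, and let $g_i$ be the restriction of $h$ to $A_i$. Erasing preserves preorder and ancestry among kept nodes. So a kept node $i$ becomes node $j_i$, and (1) holds. A kept label active at $i$ has its image active at $j_i$. If $h$ is injective, the occurrences of a kept label correspond exactly to those of its image, which gives the two requirements for EIP.

Conversely, given a proper run, let $h(a)$ be the value of $c$ at the first occurrence of $a$. The states carry this value to all later occurrences. So $h(T)$ and $P$ have the same labels in preorder. By (1), their subtrees end at the same places, and hence $h(T)=P$. For EIP, the first occurrence of every kept label becomes the first occurrence of its image. Two kept labels therefore cannot share an image. □

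**Theorem 3.1** *Let $S=2^k$ for EIP and $S=(k+1)^k$ for EHP. Instances of width $k$ are decidable in time $S\,n^{O(1)}$ on strings, and in time $S^{\omega+\varepsilon}n^{O(1)}$ on all trees, for every $\varepsilon>0$.*

Proof: For given $i$ and $j$ there are at most $S$ states. For EIP this holds because the set of kept labels determines $g$. At most two steps leave a state.

For a leaf, (1) is the local condition $e'(j_i)=j_i$. For the root it holds in every run. So on strings we only have to search for a path among $O(n^2S)$ states.

On trees, let $N_i$ be the Boolean matrix recording which states at time $i-1$ lead to which states at time $e(i)$, with (1) satisfied throughout the subtree of $i$. Let $C_i$ be the product of the matrices of the children of $i$ in order, or the identity if $i$ is a leaf. Obtain $C'_i$ from $C_i$ by clearing every entry $((j,g),(j',g'))$ except those with $j\ge1$ and $j'=e'(j)$. Then

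$$N_i=E_iC_i\vee K_iC'_i,$$

where $E_i$ and $K_i$ are the matrices of erasing and keeping steps. The answer is an entry of $N_1$. Computing it takes $O(n)$ products of matrices of order at most $nS$. □

**Theorem 3.2** *An instance of width $k$ is polynomial time reducible to a program with $k+O(\log n)$ bits for EIP, and with $k\lceil\log(k+1)\rceil+O(\log n)$ bits for EHP. The program is flat if $T$ is a string, and one-turn if $T$ is a caterpillar.*

Proof: Any tabulated relation on $O(\log n)$ cells can be tested by polynomially many clauses. Such cells can also be updated according to a table: guess the new values in scratch cells, test them, guess the original cells, and test equality. We use these operations to follow a run, storing $j$ in binary.

Each label is active on an interval. We can therefore assign $k$ slots to the labels of $T$ so that simultaneously active labels have different slots. Do the same for $P$.

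For EHP, the slot of an active label $a$ holds either $\lambda$ or the slot number of $g(a)$. Step $i$ involves only $j$ and the slot of $a_i$. After the step, check for each active label in turn that its slot holds $\lambda$ or names a member of the new $B_j$. The sets $B_j$ and $B_{j+1}$ differ in at most one label. So a stored number that passes this check still names the same label.

For EIP, a slot holds one bit, which says whether its label is kept. To find $g(a_i)$, scan the slots with a counter and compute the rank of $a_i$ among the kept active labels, in order of first occurrence. An erasing step always produces a state. An allowed keeping step produces a state exactly when the conditions $a_i\in A_i$ and $b_{j+1}\in B_{j+1}$ are both true or both false. This and the first-occurrence requirement are tests on $j$.

Condition (1) is tested directly at leaves and needs no test at the root. At any other node $i$, push $e'(j_i)$ after step $i$, or push 0 if the step was erasing. After step $e(i)$, pop this number and test that it is 0 or $j$. A string has no such nodes. In a caterpillar they lie on one path, so all pushes precede all pops. □

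## 4 Simulating Programs by Translations

The difficulty in the converse direction is that every occurrence of a kept label appears in $h(T)$. All executions of a program must nevertheless produce the same pattern $P$.

### 4.1 The gadgets

A *block* $U\Rightarrow V$ is a pair of fragments of bracket words. A map $h$ *solves* it if $h(U)=V$. Consider blocks $U_t\Rightarrow V_t$, $1\le t\le s$, such that $U_1\cdots U_s$ and $V_1\cdots V_s$ are balanced. With new labels $r$ and $\#$, put

$$T=\langle_r\,\#^L\,U_1\#\cdots U_s\#\,\rangle_r,\qquad P=\langle_r\,\#^L\,V_1\#\cdots V_s\#\,\rangle_r. \tag{2}$$

Here $L$ exceeds the number of nodes of $T$ not labeled $\#$.

**Lemma 4.1** *We have $h(T)=P$ iff $h$ fixes $r$ and $\#$ and solves every block.*

Proof: Suppose $h(T)=P$. The other nodes of $T$ are too few to supply all the nodes $\#$ of $P$, so $h(\#)=\#$. Both trees have equally many nodes $\#$, so no other label maps to $\#$. Cutting both words at these leaves gives the claim. The converse is immediate. □

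**Choices.** An *$(N,M)$-choice* has new target labels $x_1,\dots,x_N$, new pattern labels $y_1,\dots,y_M$, and the block

$$x_1\cdots x_N\Rightarrow y_1\cdots y_M.$$

Its solutions correspond to the $M$-element sets of kept indices. This set is the *value* of the choice.

A *bit* $\beta$ is a $(2,1)$-choice with target labels $\beta_0,\beta_1$ and pattern label $\hat\beta$. Its value is the index of the kept label. Truth values are encoded in this way in [14].

**Constraints.** Let $R$ be a nonempty set of tuples of values for some existing choices. Create an $(|R|,1)$-choice with target labels $s_\rho$, $\rho\in R$, called *selectors*, and pattern label $\hat s$. For each constrained choice, add the block

$$\sigma_1x_1\sigma_1\;\cdots\;\sigma_Nx_N\sigma_N\ \Rightarrow\ \hat s y_1\hat s\;\cdots\;\hat s y_M\hat s.$$

Here $\sigma_i$ lists the $s_\rho$ for which $i$ belongs to the component of $\rho$ for this choice.

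**Lemma 4.2** *The selectors can be mapped so as to solve these blocks iff the tuple of values lies in $R$.*

Proof: Let $s_\rho$ be the kept selector. For one constrained choice, let $I$ be its component in $\rho$ and $J$ its actual value. If $I=J$, its block is solved. Otherwise there is an $i\in J\setminus I$, since $|I|=|J|$. The image of $x_i$ is then preceded by an even number of leaves $\hat s$. On the right side every $y$ is preceded by an odd number, so the block is not solved. □

**Stack entries.** To store a bit $\beta$, add the block

$$\langle_{\beta_0}\langle_{\beta_1}\ \Rightarrow\ \langle_{\hat\beta}.$$

To retrieve it later, create a new bit $\gamma$ and add

$$\gamma_1\,\rangle_{\beta_1}\,\gamma_1\;\gamma_0\,\rangle_{\beta_0}\,\gamma_0\ \Rightarrow\ \hat\gamma\,\rangle_{\hat\beta}\,\hat\gamma.$$

The first block is solved by both values of $\beta$. In the second, the kept closing bracket lies between the two kept leaves exactly when $\gamma=\beta$. A closing bracket is not a new node in preorder. So a stored bit contributes nothing to the width while it waits.

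**Registers.** A *register* represents a word in $\{0,1\}^p$. A *link* forces one position of this word to equal a given bit. We build registers differently for the two problems.

For EIP, a register is an $(N,N/2)$-choice, where $N$ is even and $p=\lfloor\log\binom{N}{N/2}\rfloor$. Fix a map from its values onto $\{0,1\}^p$. A link is a constraint on the register and the bit, with at most $2^N$ tuples.

For EHP, let $q=2^p$. Take pattern labels $c_1,\dots,c_q$, shared by all registers and identified with the words of $\{0,1\}^p$. Each symbol $\diamond$ in a block stands for a sequence of new leaves, as long as the right side, whose labels occur nowhere else. Thus

$$\diamond\, z_1\diamond\cdots\diamond z_m\,\diamond\ \Rightarrow\ V$$

can be solved by mapping these new leaves exactly when $h(z_1\cdots z_m)$ is a subsequence of $V$.

A register is now a single target label $x$. It is created, with new helper labels $f_i,f'_i$, by the blocks

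$$f_1\cdots f_{q-1}\;x\;f'_1\cdots f'_{q-1}\ \Rightarrow\ c_1\cdots c_q, \tag{3}$$

$$\diamond\, f_i\diamond f'_i\,\diamond\ \Rightarrow\ c_{i+1}c_i\qquad(1\le i<q). \tag{4}$$

Let $Z$ and $O$ list the labels $c_v$ having 0 and 1, respectively, at position $t$. The link of this position to a bit $\beta$ is

$$\diamond\,\beta_1\diamond x\diamond\beta_0\,\diamond\ \Rightarrow\ Z\,\hat\beta\,O. \tag{5}$$

**Lemma 4.3** *The values of $h(x)$ in solutions of (3) and (4) are exactly $c_1,\dots,c_q$. Given such a value, (5) can be solved iff position $t$ of $h(x)$ equals $\beta$.*

Proof: If $f_i$ and $f'_i$ are both kept, (4) maps them to $c_{i+1}$ and $c_i$. This contradicts their order in (3). So at most $q-1$ helpers are kept, and (3) forces $x$ to map to some $c_v$.

To obtain a prescribed $c_v$, map $f_i$ to $c_i$ for $i<v$, map $f'_i$ to $c_{i+1}$ for $i\ge v$, and erase the other helpers.

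In (5), the required subsequence is $\hat\beta\,h(x)$ if $\beta=1$ and $h(x)\,\hat\beta$ if $\beta=0$. These require $h(x)$ to occur in $O$ and in $Z$, respectively. □

### 4.2 The lower bounds

**Theorem 4.1** *A $w$-bit program is polynomial time reducible to an instance of EIP of width at most $(1+o(1))w$, and to an instance of EHP of width at most $(1+o(1))w/\log w$. Both trees are strings if the program is flat, and caterpillars if it is one-turn.*

Proof: Assume that $w$ is large and that clauses have at most three literals. Divide the cells into $\lceil w/p\rceil$ groups of $p$, padding the last group. Create a register for each group and call it *current*. We use two operations.

- To *read* a cell, create a bit and link it to the position of the cell in its current register.
- To *write* a bit into a cell, create a new register for the group and link the position of the cell to the bit. For each other position in turn, create a bit and link it to that position in both the old and the new register. The new register becomes current.

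Translate the instructions in order.

1. For guess $x$, create a bit and write it into $x$.
2. For test $C$, read the cells of $C$ and constrain the resulting bits to satisfy $C$.
3. For push $x$, read $x$ and store the resulting bit.
4. For pop $x$, retrieve the bit of the matching push and write it into $x$.

Form $T$ and $P$ by (2). The brackets are balanced because the pushes and pops are. Only pushes create internal nodes below the root, which gives the claims about strings and caterpillars.

Selectors, helpers and the labels in $\diamond$ are private to their gadgets. By Lemmas 4.1–4.3, a solution therefore exists iff the bits and registers can be given values satisfying all links, constraints and stack equalities. Given such values, the contents of the current registers after each instruction form a passing execution. Conversely, a passing execution supplies such values.

In the EIP construction, every target label other than $r$ and $\#$ belongs to exactly one choice, and different choices have disjoint pattern labels. So every solution is injective.

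It remains to bound the width. At any point the active labels of $T$ belong to at most $\lceil w/p\rceil+1$ registers, to $O(1)$ bits, and to the selectors or helpers of one gadget, together with $\#$.

For EIP, both trees thus have width at most

$$N(\lceil w/p\rceil+1)+2^N+O(1).$$

Take $N=2\lfloor(\log w)/4\rfloor$. Then $2^N\le\sqrt w$ and $p=N-O(\log N)$, so the bound is $(1+o(1))w$.

For EHP, the width of $T$ is at most $\lceil w/p\rceil+2q+O(1)$, and that of $P$ is at most $q+O(1)$. Take $p=\lfloor\log w-2\log\log w\rfloor$. Then $q\le w/\log^2w$, and both widths are at most $(1+o(1))w/\log w$.

In both cases each instruction produces blocks of total size polynomial in $w$. □

For a class of trees, the *exponent of EIP* is the infimum of the $\delta$ for which EIP is decidable on that class in time $2^{\delta k}n^{O(1)}$. The *exponent of EHP* is defined with $k^{\delta k}n^{O(1)}$ instead.

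**Theorem 4.2** *The exponents of EIP and EHP both equal $\alpha$ on strings, $2\alpha$ on caterpillars, and $\tau$ on all trees. Moreover, $2\alpha\le\tau\le\omega$.*

Proof: Pair the three classes with flat, one-turn and arbitrary programs. By Theorem 3.2, time $2^{\delta w}$ for programs gives time $2^{\delta k}$ for EIP and $k^{(\delta+o(1))k}$ for EHP, up to polynomial factors.

Conversely, the instances of Theorem 4.1 satisfy $k\le(1+o(1))w$ for EIP and $k\log k\le(1+o(1))w$ for EHP. So both problems have the exponent of the corresponding class of programs. Lemma 2.1 gives the value $2\alpha$, and Theorem 3.1 gives $\tau\le\omega$. □

**Corollary 4.1** *Assume the primal pathwidth SETH and let $\varepsilon>0$. On strings, EIP has no $2^{(1-\varepsilon)k}n^{O(1)}$ algorithm and EHP has no $k^{(1-\varepsilon)k}n^{O(1)}$ algorithm. On caterpillars the same holds with $2-\varepsilon$ in place of $1-\varepsilon$.*

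A weaker assumption suffices to locate the end of the polynomial time range.

**Corollary 4.2** *On all trees, EIP is in P for width $O(\log n)$, and EHP is in P for width $O(\log n/\log\log n)$. If $\alpha>0$, neither range can be enlarged by a factor tending to infinity, even on strings.*

Proof: The first statement follows from Theorem 3.1. For the second, fix $\varepsilon>0$ and apply Theorem 4.1 to a flat program. Increase $L$ in (2) until $n\ge2^{\varepsilon w}$. The width is then $O(\varepsilon^{-1}\log n)$ for EIP and $O(\varepsilon^{-1}\log n/\log\log n)$ for EHP. For large $w$ it lies in the enlarged range. An $O(n^d)$ algorithm for that range would give $\alpha\le d\varepsilon$ for every $\varepsilon>0$. □

## 5 Conclusion

The tractable case of [14] extends from strings of width 2 to trees of logarithmic width, and to no larger order of width if $\alpha>0$. The gap between the isomorphism and homomorphism problems is a factor $\log k$ in the exponent. An active label carries one bit in the former and about $\log k$ bits in the latter.

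Theorem 4.2 also limits reductions from trees to strings, such as Theorem 3.1 of [14]. If $\alpha>0$, no polynomial time reduction for EIP can take width $k$ to width $(2-\varepsilon)k+O(\log n)$, since this would give $2\alpha\le(2-\varepsilon)\alpha$.

We have not determined $\tau$. If $\alpha=1$, it lies between 2 and $\omega$. It remains open whether arbitrary trees are harder than caterpillars.
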